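\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PHI}{\boldsymbol{\Phi}}
\newcommand{\PSI}{\boldsymbol{\Psi}}
\newcommand{\vT}{\boldsymbol{T}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}^{\otimes}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\LBP}{\mathtt{logBP}^{\otimes}_{d,t}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of asymptotic log-normality for the number of random 2-SAT solutions}
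\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chatterjee, Coja-Oghlan, M\"uller, Riddlesden, Rolvien, Zakharov and Zhu proved a central limit theorem for the logarithm of the number of solutions of a random 2-SAT formula with $n$ variables and $m\sim dn/2$ clauses, for fixed $0<d<2$. They expressed the variance through a family of distributional fixed points. We give a short proof of their theorem, including the variance formula, whose only substantial outside ingredient is the martingale central limit theorem. Two counts of implication chains replace the pruning of the formula. One identity between expectations on a Galton--Watson tree replaces both the Gibbs uniqueness theorem quoted in the original proof and its Wasserstein contraction argument.
\hfill{\em MSc:~05C80, 60C05, 68Q87}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
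Locating the satisfiability threshold of random 2-SAT takes a few pages. Counting the solutions below the threshold has so far taken much more. Fix $d>0$ and a sequence $m=m(n)\sim dn/2$. Let $\PHI=a_1\wedge\dots\wedge a_m$, where the $a_i$ are independent and uniform among the $2n(n-1)$ clauses on two distinct variables from $x_1,\dots,x_n$. Write $Z(\PHI)$ for the number of satisfying assignments. Chv\'atal and Reed~\cite{CR} and Goerdt~\cite{Goerdt} showed that $\pr[Z(\PHI)>0]$ tends to one if $d<2$ and to zero if $d>2$. For $d<2$, Achlioptas et al.~\cite{2sat} found the limit in probability of $n^{-1}\log Z(\PHI)$, confirming a prediction of Monasson and Zecchina~\cite{MZ}. Chatterjee et al.~\cite{CLT} then proved that $\log Z(\PHI)$ has Gaussian fluctuations of order $\sqrt n$, and they determined the variance.

Their proof meets two obstacles. The first is that a single clause can destroy all solutions. To get around this, they prune the formula by means of Unit Clause Propagation and then study how the pruning reacts to the insertion of a clause. The second is that the effect of a new clause must be shown to depend mainly on its neighbourhood. Here they quote the Gibbs uniqueness theorem, the central step of~\cite{2sat}, and add a contraction argument for a bivariate distributional recursion.

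This paper gives a short, self-contained proof. It keeps the martingale and the pair of correlated formulas from~\cite{CLT}, but deals with both obstacles directly. Each time the reason is the same: a literal directly implies $d/2<1$ other literals on average.

\subsection{The main result}
Let $\cP(\RR^2)$ be the set of Borel probability measures on $\RR^2$, and put
\[
\psi(z)=\frac{1+\tanh(z/2)}2=\frac1{1+e^{-z}}.
\]
Given $0<d<2$, $t\in[0,1]$ and $\rho\in\cP(\RR^2)$, take the following independent random variables, where $c\in\{0,1,2\}$ and $i\geq1$: vectors $\xi_{c,i}=(\xi_{c,i,1},\xi_{c,i,2})$ with law $\rho$, uniform signs $s_{c,i},r_{c,i}\in\{\pm1\}$, and Poisson variables $d_0,d_1,d_2$ with means $td$, $(1-t)d$, $(1-t)d$. Let $\LBP(\rho)$ be the law of
\begin{equation}\label{eq_operator}
\left(\sum_{i=1}^{d_0}s_{0,i}\log\psi(r_{0,i}\xi_{0,i,h})+\sum_{i=1}^{d_h}s_{h,i}\log\psi(r_{h,i}\xi_{h,i,h})\right)_{h=1,2},
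\end{equation}
and let
\begin{equation}\label{eq_functional}
\cB(\rho)=\ex\left[\prod_{h=1}^2\log\bigl(1-\psi(r_{0,1}\xi_{0,1,h})\,\psi(r_{0,2}\xi_{0,2,h})\bigr)\right].
\end{equation}
As $\psi(rz)=(1+r\tanh(z/2))/2$ for $r=\pm1$, these are the operator and the functional of~\cite{CLT}.

\begin{theorem}[{\cite[Theorem 1.1]{CLT}}]\label{thm_main}
Let $0<d<2$ and $m\sim dn/2$. For each $t\in[0,1]$ the operator $\LBP$ has exactly one fixed point $\rho_{d,t}\in\cP(\RR^2)$, and $\int\|\xi\|_2^2\dd\rho_{d,t}(\xi)<\infty$. Moreover,
\begin{equation}\label{eq_eta}
\eta(d)^2=\int_0^1\cB(\rho_{d,t})\dd t-\cB(\rho_{d,0})\in(0,\infty),
\end{equation}
and as $n\to\infty$,
\[
\frac{\log Z(\PHI)-\ex[\log Z(\PHI)\mid Z(\PHI)>0]}{\sqrt m}\longrightarrow\mathcal N(0,\eta(d)^2)\qquad\text{in distribution.}
\]
\end{theorem}

The value given to $\log 0$ is immaterial, because $Z(\PHI)=0$ has probability $O(1/n)$. In~\cite{CLT} the fixed point is shown to be unique among measures with a finite second moment. The proof below does not need that restriction.

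\section{Proof strategy}\label{sec_strategy}

Throughout we assume $0<d<2$. We expose the clauses one at a time and write $\log Z(\PHI)$, up to a small error, as a martingale whose increments are governed by the cost of a single clause. We need to bound this cost and to find its limiting law.

\subsection{The cost of a clause}
Call a clause $a$ {\em fatal} for a formula $\Psi$ if $Z(\Psi)>0=Z(\Psi\wedge a)$. Define the {\em cost} of $a$ by
\[
\Delta(\Psi,a)=\begin{cases}\log Z(\Psi)-\log Z(\Psi\wedge a)&\text{if }Z(\Psi\wedge a)>0,\\0&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop_cost}
Let $\PSI$ consist of $m'\leq m$ independent random clauses and let $a$ be a further independent random clause. Then for each fixed integer $j\geq1$, uniformly in $m'$,
\[
\pr[a\text{ is fatal for }\PSI]=O(n^{-2})\qquad\text{and}\qquad\ex[\Delta(\PSI,a)^j]=O(1).
\]
\end{proposition}

If $\PHI$ is unsatisfiable, then some $a_M$ is fatal for $a_1\wedge\dots\wedge a_{M-1}$. Hence
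\begin{equation}\label{eq_unsat}
\pr[Z(\PHI)=0]=O(1/n).
\end{equation}
The exponent $-2$ is also what makes pruning unnecessary. A fatal clause changes $\log\max\{Z,1\}$ by at most $n$, so the $m$ clauses together cause an expected error of only $O(m\cdot n\cdot n^{-2})=O(1)$.

\subsection{Belief Propagation on a tree}
A {\em tree formula} is a locally finite tree with root $o$ whose vertices are Boolean variables. The edge from a vertex $v$ to a child $w$ carries one clause $\neg l\vee l'$, where $l\in\{v,\neg v\}$ and $l'\in\{w,\neg w\}$. We read this clause as the implication $l\to l'$. Let $\partial l$ be the set of literals $l'$ of children of $v$ for which the clause $l\to l'$ is present. For a function $p$ on the literals we abbreviate
\[
p(\partial l)=\prod_{l'\in\partial l}p(l'),
\]
the empty product being one. The Belief Propagation equation at $l$ is
\begin{equation}\label{eq_BP}
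p(l)=\frac{p(\partial l)}{p(\partial l)+p(\partial\neg l)}.
\end{equation}
A {\em BP solution of depth $k$} assigns a value $p(l)\in[0,1]$ to every literal of depth at most $k$. We require that $p(l)+p(\neg l)=1$, and that \eqref{eq_BP} holds, with a non-zero denominator, at all literals of depth less than $k$. The values at depth $k$ are otherwise arbitrary. In particular they may be $0$ or $1$, and they may depend on the tree.

Let $\vT$ be the Galton--Watson tree with offspring law $\Po(d)$ in which each edge carries one of its four possible clauses, chosen uniformly and independently.

\begin{proposition}\label{prop_tree}
One can assign to each literal $l$ of $\vT$ a value $q(l)$, given by a fixed measurable function of the subtree rooted at the variable of $l$ and the sign of $l$, so that the following hold.
\begin{enumerate}
\item[(i)] Almost surely every literal $l$ satisfies $0<q(l)<1$, $q(l)+q(\neg l)=1$ and \eqref{eq_BP} with $p=q$.
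\item[(ii)] $\log q(o)$ and $\log q(\neg o)$ have finite second moments.
\item[(iii)] There are random variables $\eps_k=\eps_k(\vT)$, tending to zero almost surely, such that every BP solution $p$ of depth $k$ satisfies $|p(o)-q(o)|\leq\eps_k$.
\end{enumerate}
\end{proposition}

\subsection{Two correlated formulas}\label{sec_pair}
Let $a_1',\dots,a_m'$ be an independent copy of $a_1,\dots,a_m$. For $1\leq M\leq m$ put
\[
\PHI_{M,1}=\bigwedge_{i<M}a_i\wedge\bigwedge_{i>M}a_i,\qquad\qquad\PHI_{M,2}=\bigwedge_{i<M}a_i\wedge\bigwedge_{i>M}a_i'.
\]
Give colour $0$ to the clauses $a_i$ with $i<M$, colour $1$ to the $a_i$ with $i>M$, and colour $2$ to the $a_i'$ with $i>M$.

When $M/m\to t$, the local limit of this coloured formula is the following Galton--Watson tree $\vT^\otimes$. Each vertex has independent $\Po(td)$, $\Po((1-t)d)$ and $\Po((1-t)d)$ numbers of children attached by edges of colours $0$, $1$ and $2$. The edges carry independent uniform clauses. For a vertex $v$ and $h=1,2$, let $\vT_h(v)$ consist of $v$ and those descendants that can be reached from $v$ by edges of colours $0$ and $h$. This tree has the law of $\vT$, whatever the value of $t$. Let $q_h(v)$ and $q_h(\neg v)$ be the values that Proposition~\ref{prop_tree} assigns to its root, and put
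\[
\xi(v)=\left(\log\frac{q_h(v)}{q_h(\neg v)}\right)_{h=1,2}.
\]

\begin{corollary}\label{cor_fixed}
The law $\rho_{d,t}$ of $\xi(o)$ is the only fixed point of $\LBP$ in $\cP(\RR^2)$. It has a finite second moment.
\end{corollary}

Now take two independent copies of $\vT^\otimes$. Let $l$ and $l'$ be independent uniformly random literals of their respective roots, and define
\begin{equation}\label{eq_D}
D_h=-\log\bigl(1-q_h(\neg l)\,q_h(\neg l')\bigr)\qquad(h=1,2).
\end{equation}
The law of $D_h$ depends neither on $h$ nor on $t$. Its second moment is finite because $0\leq D_h\leq-\log q_h(l)$. Comparing with \eqref{eq_functional}, we see that $\cB(\rho_{d,t})=\ex[D_1D_2]$.

For $t=0$ the trees $\vT_1(o)$ and $\vT_2(o)$ are independent, and the law of each is invariant under negating the root. So in this case $D_1$ and $D_2$ are independent, which gives $\cB(\rho_{d,0})=\ex[D_1]^2$. Consequently, for every $t\in[0,1]$,
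\begin{equation}\label{eq_kappa}
\kappa(t):=\cB(\rho_{d,t})-\cB(\rho_{d,0})=\operatorname{Cov}(D_1,D_2).
\end{equation}

\begin{proposition}\label{prop_limit}
Suppose that $M=M(n)$ satisfies $M/m\to t\in[0,1]$. Let $a,b$ be random clauses, independent of each other and of $(\PHI_{M,1},\PHI_{M,2})$. Then the two vectors $(\Delta(\PHI_{M,h},a))_{h=1,2}$ and $(\Delta(\PHI_{M,h},b))_{h=1,2}$ converge jointly in distribution to two independent copies of $(D_1,D_2)$.
\end{proposition}

\subsection{The martingale}
Let $\fF_M$ be the $\sigma$-algebra generated by $a_1,\dots,a_M$. Note that $\PHI_{M,1}$ is just $\PHI$ with $a_M$ removed. Put
\[
\Delta_M=\Delta(\PHI_{M,1},a_M),\qquad X_M=\ex[\Delta_M\mid\fF_M]-\ex[\Delta_M\mid\fF_{M-1}],\qquad V_M=\ex[X_M^2\mid\fF_{M-1}].
\]
The $X_M$ are martingale differences. Proposition~\ref{prop_limit} determines their conditional variances.

\begin{proposition}\label{prop_variance}
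The function $\kappa$ is continuous on $[0,1]$, we have $\eta(d)^2=\int_0^1\kappa(t)\dd t\in(0,\infty)$, and $m^{-1}\sum_{M=1}^mV_M\to\eta(d)^2$ in $L^1$.
\end{proposition}

Theorem~\ref{thm_main} then follows from the martingale central limit theorem.

\section{Discussion}

The closest earlier work is~\cite{CLT}, which contains the only previous proof of Theorem~\ref{thm_main} that we know of. From it we take the clause exposure martingale, the correlated formulas and their description by a pair of correlated trees. The authors of~\cite{CLT} credit the use of correlated instances to Chen, Dey and Panchenko~\cite{CDP}. The same scheme has since been applied to the Ising model on random graphs~\cite{Ising}. Deriving a central limit theorem from a moment bound and the locality of the cost of one insertion is an older idea, developed by Kesten and Lee~\cite{KL} and by Penrose and Yukich~\cite{PY}. See Cao~\cite{Cao} and Anastos et al.~\cite{AEKP} for other ways to exploit locality in sparse random graphs.

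Proposition~\ref{prop_cost} takes the place of the pruning analysis in~\cite{CLT}, and its ingredients are classical. Overwriting a solution along the implications of a literal (Lemma~\ref{lem_overwrite}) is used in both~\cite{2sat} and~\cite{CLT}. Lemma~\ref{lem_failed} is a variant of the bicycle count of Chv\'atal and Reed~\cite{CR}, applied to what Bollob\'as et al.~\cite{BBCKW} call the spine. Lemma~\ref{lem_moments} follows the tree-graph bounds of Aizenman and Newman~\cite{AN}. The simplification comes from observing that these estimates suffice to work with the original formula.

Proposition~\ref{prop_tree}(iii) is a form of the Gibbs uniqueness theorem of Achlioptas et al.~\cite[Proposition~2.2]{2sat}, who prove it by constructing extremal boundary conditions and applying a contraction argument. M\"uller, Neininger and Zhu~\cite{MNZ} construct the almost sure limit of the root marginal, also by contraction. Our upper and lower bounds play the role of the extremal boundary conditions, and the factor $d/2$ arises from the same averaging over signs as in those papers. The difference is that we pass to the monotone limits first. The expected gap $\gamma$ between them then satisfies $\gamma=d\gamma/2$ exactly, so no metric on distributions is needed, and the bivariate fixed point problem is solved along with the univariate one. Unlike the contraction method, this argument does not supply a rate for the fixed point iteration. No such rate is part of Theorem~\ref{thm_main}.

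\subsection*{Organisation}
Section~\ref{sec_prelim} collects standard tools. Sections~\ref{sec_cost}--\ref{sec_variance} prove the statements of Section~\ref{sec_strategy} in the order in which they appeared, and Section~\ref{sec_main} deduces the theorem. No result of~\cite{2sat} or~\cite{CLT} is used.

\section{Preliminaries and notation}\label{sec_prelim}

Asymptotic notation refers to $n\to\infty$, with constants that may depend on $d$. We write `w.h.p.' for `with probability $1-o(1)$'. We use the elementary fact that the total progeny of a Galton--Watson process with offspring law $\Po(\lambda)$, $\lambda<1$, has a finite second moment. We also use the martingale central limit theorem in the following form, in which a fourth moment condition implies Lindeberg's condition.

\begin{theorem}[{\cite[Theorem 35.12]{Billingsley}}]\label{thm_martingale}
For each $n$ let $(Y_{n,M})_{1\leq M\leq m(n)}$ be martingale differences with respect to a filtration $(\fF_{n,M})_{0\leq M\leq m(n)}$. Suppose that $\sum_M\ex[Y_{n,M}^2\mid\fF_{n,M-1}]$ converges in probability to a constant $\eta^2>0$ and that $\sum_M\ex[Y_{n,M}^4]\to0$. Then $\sum_MY_{n,M}\to\mathcal N(0,\eta^2)$ in distribution.
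\end{theorem}

Finally, we need the usual branching process approximation. View a formula as a multigraph whose vertices are the variables and whose edges are the clauses. The {\em depth-$k$ neighbourhood} of a variable consists of the variables at distance at most $k$ and the clauses that contain a variable at distance less than $k$.

\begin{lemma}\label{lem_local}
Fix $k\geq1$ and suppose that $M/m\to t$. Choose four distinct variables independently of the coloured formula from Section~\ref{sec_pair}. One can couple this formula with four independent copies of $\vT^\otimes$ so that w.h.p.\ the four depth-$k$ neighbourhoods are disjoint and agree, in colours and signs too, with the four trees cut off at depth $k$.
\end{lemma}

\begin{proof}
Process the variables at distance less than $k$ from the four roots in breadth-first order, each time revealing all remaining clauses that contain the current variable. Given the history, the remaining clauses are independent and uniform among those that avoid the processed variables. So while only boundedly many variables and clauses have been seen, each remaining clause contains the current variable with probability $(2+o(1))/n$. The numbers of new clauses of the three colours are therefore independent binomial variables, which converge in total variation to $\Po(td)$, $\Po((1-t)d)$ and $\Po((1-t)d)$. The signs in the new clauses are uniform, and w.h.p.\ their other variables are distinct and have not been seen before. The claim follows because the four truncated trees are almost surely finite.
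\end{proof}

\section{Proof of Proposition~\ref{prop_cost}}\label{sec_cost}

A {\em chain} in a formula $\Psi$ is a sequence of literals $l_0\to l_1\to\dots\to l_s$, with $s\geq0$, such that each $\neg l_{i-1}\vee l_i$ is a clause of $\Psi$. Let $L(l)$ be the set of literals that can be reached from $l$ by a chain, including $l$ itself. Call $l$ {\em failed} if $L(l)$ contains a literal together with its negation. Put $K(l)=0$ if $l$ is failed, and $K(l)=|L(l)|$ otherwise.

\begin{lemma}\label{lem_overwrite}
If a clause $a$ contains a literal $l$ that is not failed in $\Psi$, then $Z(\Psi)\leq2^{K(l)}Z(\Psi\wedge a)$.
\end{lemma}

\begin{proof}
Take a solution of $\Psi$ and reset all literals in $L(l)$ to true. If a clause of $\Psi$ contains the negation of a literal in $L(l)$, then its other literal lies in $L(l)$, so the clause is satisfied. In every other clause no literal has turned from true to false. We thus obtain a solution of $\Psi\wedge a$, and each solution arises at most $2^{K(l)}$ times.
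\end{proof}

Now consider the random formula $\PSI$. Let $\theta=m/(n-1)$, so that $\theta\to d/2<1$. By a union bound over the positions of the clauses,
\begin{equation}\label{eq_union}
\pr[s\text{ given distinct clauses all occur in }\PSI]\leq\left(\frac m{2n(n-1)}\right)^s=\left(\frac\theta{2n}\right)^s.
\end{equation}

\begin{lemma}\label{lem_failed}
The expected number of ordered pairs of failed literals in $\PSI$ is $O(1)$.
\end{lemma}

\begin{proof}
If $u,\neg u\in L(l)$, then the contrapositive of a chain from $l$ to $\neg u$ leads from $u$ to $\neg l$. So each failed literal has a chain to its own negation.

Let $l,l'$ be failed. Follow a chain from $l$ to $\neg l$, and stop at the first literal whose variable has been visited before. Then follow a chain from $l'$ to $\neg l'$, and stop at the first literal whose variable has been visited before on either chain. This may be $l'$ itself. Suppose that the two stopped chains take $s\geq1$ steps in total. The $s$ literals from which these steps depart belong to distinct variables, and the two terminal literals belong to variables among these. The $s$ clauses used are distinct, since the step from a literal $u$ uses a clause containing $\neg u$ and no earlier step does.

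For a given $s$ there are at most $s$ choices for the length of the first chain, $(2n)^s$ for the departure literals and $(2s)^2$ for the terminal literals. These choices determine $(l,l')$. By \eqref{eq_union} the expected number of pairs is at most $\sum_{s\geq1}4s^3\theta^s=O(1)$.
\end{proof}

\begin{lemma}\label{lem_moments}
For each fixed integer $j\geq1$ and every literal $l$ we have $\ex[K(l)^j]=O(1)$.
\end{lemma}

\begin{proof}
If $l$ is not failed, then $K(l)^j$ counts the tuples $(l_1,\dots,l_j)\in L(l)^j$. Given such a tuple, start from $U=\{l\}$. For $i=1,\dots,j$ choose a shortest chain from $U$ to $l_i$ and add its literals to $U$. Each step arrives at a new literal of $L(l)$, and hence at a new variable because $l$ is not failed. So the clauses used are distinct.

If there are $s\geq0$ steps in total, then there are at most $(s+1)^j$ choices for the lengths of the chains, $(s+1)^j$ for their starting points and $(2n)^s$ for the new literals. These choices determine the tuple. By \eqref{eq_union}, $\ex[K(l)^j]\leq\sum_{s\geq0}(s+1)^{2j}\theta^s=O(1)$.
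\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_cost}]
Write $a=l\vee l'$. If $a$ is fatal, then both $l$ and $l'$ are failed by Lemma~\ref{lem_overwrite}. As $a$ is uniform among $2n(n-1)$ clauses and independent of $\PSI$, Lemma~\ref{lem_failed} shows that this has probability $O(n^{-2})$.

If $\PSI\wedge a$ has a solution, then that solution makes one of $l,l'$ true, together with everything this literal implies. So one of $l,l'$ is not failed. Lemma~\ref{lem_overwrite} therefore gives $0\leq\Delta(\PSI,a)\leq K(l)+K(l')$. This bound also holds if there is no solution, as then $\Delta(\PSI,a)=0$. Now apply Lemma~\ref{lem_moments}.
\end{proof}

\section{Proof of Proposition~\ref{prop_tree} and Corollary~\ref{cor_fixed}}\label{sec_tree}

\subsection{Upper and lower bounds}
For all literals $l$ of $\vT$ define
\begin{equation}\label{eq_bounds}
q_0(l)=0,\qquad\bar q_k(l)=1-q_k(\neg l),\qquad q_{k+1}(l)=\frac{q_k(\partial l)}{q_k(\partial l)+\bar q_k(\partial\neg l)}.
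\end{equation}
(In this subsection and the next, subscripts of $q$ count iterations.) By induction $0\leq q_k<1$ and $\bar q_k>0$, so the denominators are positive. The ratio $x/(x+y)$ increases in $x$ and decreases in $y$. Another induction therefore shows that $q_k$ increases in $k$ to a limit $q$, while $\bar q_k(l)$ decreases to $\bar q(l)=1-q(\neg l)$. These values depend only on $l$ and the subtree below it.

Let $p$ be a BP solution of depth $k$. We claim that for $0\leq j\leq k$,
\begin{equation}\label{eq_sandwich}
q_j(l)\leq p(l)\leq\bar q_j(l)\qquad\text{for all literals $l$ of depth }k-j.
\end{equation}
This is trivial for $j=0$. In the induction step, the lower bound follows from \eqref{eq_BP}, \eqref{eq_bounds} and the monotonicity of $x/(x+y)$. The upper bound is the lower bound for $\neg l$.

BP solutions of every depth $k$ exist: put the value $1/2$ at depth $k$ and apply \eqref{eq_BP} upwards. So \eqref{eq_sandwich} yields $q_k(l)\leq\bar q_k(l)$ for every literal $l$ and every $k$. Hence $q\leq\bar q$.

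\subsection{The bounds meet}
Let $N(l)$ be the number of literals that can be reached from $l$ by repeatedly passing from a literal $u$ to a member of $\partial u$, counting $l$ itself. Then $N(l)$ is the total progeny of a Galton--Watson process with offspring law $\Po(d/2)$. So it has a finite second moment, and almost surely it is finite for all $l$. The denominator in \eqref{eq_bounds} is at most $2$, whence $q(l)\geq q(\partial l)/2$. Since $N(l)=1+\sum_{l'\in\partial l}N(l')$, induction on $N(l)$ gives
\begin{equation}\label{eq_lower}
q(l)\geq2^{-N(l)}.
\end{equation}
This proves (ii). It also shows that $0<q\leq\bar q<1$ almost surely, and that the {\em gap} $g(l)=\log(\bar q(l)/q(l))$ satisfies $0\leq g(l)\leq N(l)\log2$.

Letting $k\to\infty$ in \eqref{eq_bounds} and using $1-q(l)=\bar q(\neg l)$, we obtain
\begin{equation}\label{eq_odds}
\frac{q(l)}{\bar q(\neg l)}=\frac{q(\partial l)}{\bar q(\partial\neg l)}.
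\end{equation}
Multiply the equations \eqref{eq_odds} for $l=o$ and $l=\neg o$ and take logarithms. The result is
\begin{equation}\label{eq_gap}
g(o)+g(\neg o)=\sum_{l\in\partial o\,\cup\,\partial\neg o}g(l).
\end{equation}
Let $\gamma=\ex[g(o)+g(\neg o)]$, which is finite. The sum in \eqref{eq_gap} has one term for each of the $\Po(d)$ children of $o$. That term is the gap of a uniformly random literal of the root of an independent copy of $\vT$, so its mean is $\gamma/2$. Therefore
\[
\gamma=\frac d2\,\gamma.
\]
As $d<2$, we conclude that $\gamma=0$. Thus $q=\bar q$ almost surely at the root, and likewise at every other vertex.

Now $q(l)+q(\neg l)=1$, and \eqref{eq_odds} becomes \eqref{eq_BP}. This proves (i). Finally, \eqref{eq_sandwich} shows that (iii) holds with $\eps_k=\bar q_k(o)-q_k(o)$. \qed

\subsection{Proof of Corollary~\ref{cor_fixed}}
Write $+v$ for the literal $v$ and $-v$ for $\neg v$. The clause between a vertex $v$ of $\vT^\otimes$ and a child $w$ is then $s_wv\to r_ww$, with independent uniform signs $s_w,r_w$. Let $C_h(v)$ be the set of children of $v$ attached by edges of colour $0$ or $h$. In terms of log-odds, \eqref{eq_BP} says that
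\begin{equation}\label{eq_logBP}
\xi_h(v)=\sum_{w\in C_h(v)}s_w\log\psi(r_w\xi_h(w))\qquad(h=1,2).
\end{equation}
Given the edges at $o$ with their colours and signs, the vectors $\xi(w)$ of the children of $o$ are independent with law $\rho_{d,t}$. Comparing \eqref{eq_logBP} with \eqref{eq_operator} shows that $\rho_{d,t}$ is a fixed point. Its second moment is finite by Proposition~\ref{prop_tree}(ii).

Conversely, let $\rho\in\cP(\RR^2)$ be any fixed point. Place independent vectors with law $\rho$ at the vertices of depth $k$, and compute vectors $\zeta^{(k)}(v)$ at the vertices above them by the recursion \eqref{eq_logBP}. Then $\zeta^{(k)}(o)$ has law $\rho$. For each $h$, the values $p(\pm v)=\psi(\pm\zeta^{(k)}_h(v))$ form a BP solution of depth $k$ on $\vT_h(o)$. By Proposition~\ref{prop_tree}(iii) and (i), $\zeta^{(k)}(o)\to\xi(o)$ almost surely as $k\to\infty$. Hence $\rho=\rho_{d,t}$. \qed

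\section{Proof of Proposition~\ref{prop_limit}}\label{sec_limit}

Fix $k\geq1$. The four variables of $a$ and $b$ are distinct w.h.p., and we apply the coupling of Lemma~\ref{lem_local} to them. The signs in $a$ and $b$ are uniform and independent of everything else. So the two trees belonging to $a$ and the two belonging to $b$ define, through \eqref{eq_D}, independent copies $(D_1^a,D_2^a)$ and $(D_1^b,D_2^b)$ of $(D_1,D_2)$. By \eqref{eq_unsat}, w.h.p.\ the formulas $\PHI_{M,h}\wedge a$ and $\PHI_{M,h}\wedge b$ are satisfiable for $h=1,2$. Assume that this is the case and that the coupling succeeds.

Fix $h$, write $a=l\vee l'$, and let $\sigma$ be a uniformly random solution of $\PHI_{M,h}$. The depth-$k$ neighbourhoods $S,S'$ of the variables of $l,l'$ in $\PHI_{M,h}$ are disjoint. They are the truncations of the trees $\vT_h(o)$ in the two copies of $\vT^\otimes$ that belong to $a$. Call the variables of depth less than $k$ in $S$ and $S'$ {\em inner}, and condition on the values $\tau$ that $\sigma$ gives to all other variables. Every clause of $\PHI_{M,h}$ that contains an inner variable lies in $S$ or in $S'$. Thus, given $\tau$, the restrictions of $\sigma$ to $S$ and $S'$ are independent, and each is uniform among the solutions of its tree that agree with $\tau$ at depth $k$.

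For a literal $u$ of a variable $v$ of $S$, let $z(u)$ count the solutions of the subtree of $S$ rooted at $v$ that agree with $\tau$ at depth $k$ and make $u$ true. Since $\tau$ comes from a solution, $z(u)+z(\neg u)>0$. Put $p(u)=z(u)/(z(u)+z(\neg u))$. Making $u$ true forces the literals in $\partial u$ and leaves the other children of $v$ free. So for inner $v$,
\[
z(u)=p(\partial u)\prod_{w\text{ child of }v}\bigl(z(w)+z(\neg w)\bigr).
\]
The product is the same for $u$ and $\neg u$, and hence $p$ is a BP solution of depth $k$. The same construction gives a BP solution $p'$ on $S'$.

Given $\tau$, the probability that $\sigma$ violates $a$ equals $p(\neg l)p'(\neg l')$. By Proposition~\ref{prop_tree}(iii) it differs from $q_h(\neg l)q_h(\neg l')=1-\exp(-D_h^a)$ by at most $\eps_k+\eps_k'$, where $\eps_k,\eps_k'$ are the error terms of the two trees. This bound does not depend on $\tau$. Without the conditioning, the probability that $\sigma$ violates $a$ equals $1-\exp(-\Delta(\PHI_{M,h},a))$. Averaging over $\tau$ therefore gives
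\[
\bigl|\exp(-\Delta(\PHI_{M,h},a))-\exp(-D_h^a)\bigr|\leq\eps_k+\eps_k'.
\]
The analogous bound holds for $b$, and all four bounds hold simultaneously w.h.p.

The laws of the error terms do not depend on $n$, and they tend to zero in probability as $k\to\infty$. Letting first $n\to\infty$ and then $k\to\infty$, we see that the four variables $\exp(-\Delta(\PHI_{M,h},a))$, $\exp(-\Delta(\PHI_{M,h},b))$ converge jointly in distribution to $\exp(-D_h^a)$, $\exp(-D_h^b)$. These limits are almost surely positive, so we may take logarithms. \qed

\section{Proof of Proposition~\ref{prop_variance}}\label{sec_variance}

\subsection{A single increment}
We first show that
\begin{equation}\label{eq_single}
\ex|V_M-\kappa(t)|\to0\qquad\text{whenever }M/m\to t\in[0,1].
\end{equation}
For a clause $a$ put $Y(a)=\Delta(\PHI_{M,1},a)\Delta(\PHI_{M,2},a)$. Given $\fF_M$, the two factors of $Y(a_M)$ are independent and identically distributed. Hence $\ex[\Delta_M\mid\fF_M]^2=\ex[Y(a_M)\mid\fF_M]$, and so
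\begin{equation}\label{eq_V}
V_M=\ex[Y(a_M)\mid\fF_{M-1}]-\ex[\Delta_M\mid\fF_{M-1}]^2.
\end{equation}

Let $\mathfrak G\supseteq\fF_{M-1}$ be the $\sigma$-algebra generated by the clauses of $\PHI_{M,1}$ and $\PHI_{M,2}$, listed in order. Let $b$ be a fresh random clause and let $y=\ex[D_1D_2]$. Given $\mathfrak G$, the variables $Y(a_M)$ and $Y(b)$ are independent and identically distributed. By Jensen's inequality,
\[
\ex\bigl[(\ex[Y(a_M)\mid\fF_{M-1}]-y)^2\bigr]\leq\ex\bigl[(\ex[Y(a_M)\mid\mathfrak G]-y)^2\bigr]=\ex\bigl[(Y(a_M)-y)(Y(b)-y)\bigr].
\]
The product on the right is bounded in $L^2$, by H\"older's inequality and Proposition~\ref{prop_cost} with $j=8$. By Proposition~\ref{prop_limit} it converges in distribution to a product of two independent centred variables. So its expectation tends to zero, and $\ex[Y(a_M)\mid\fF_{M-1}]\to\ex[D_1D_2]$ in $L^2$.

The same argument with $\Delta(\PHI_{M,1},\,\cdot\,)$ in place of $Y$ gives $\ex[\Delta_M\mid\fF_{M-1}]\to\ex[D_1]$ in $L^2$. Together with \eqref{eq_V} and \eqref{eq_kappa}, this proves \eqref{eq_single}.

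\subsection{Summation and positivity}
Let $M_n(t)=\max\{1,\lceil tm\rceil\}$ and $\kappa_n(t)=\ex[V_{M_n(t)}]\geq0$. By \eqref{eq_single}, $\kappa_n(t_n)\to\kappa(t)$ whenever $t_n\to t$. Hence $\kappa\geq0$. Moreover, $\kappa$ is continuous. Indeed, if $t_j\to t$, choose $n_1<n_2<\cdots$ with $|\kappa_{n_j}(t_j)-\kappa(t_j)|<1/j$. Since $\kappa_{n_j}(t_j)\to\kappa(t)$, we get $\kappa(t_j)\to\kappa(t)$.

In particular, $\eta(d)^2=\int_0^1\kappa(t)\dd t$ is well defined and finite. Proposition~\ref{prop_cost} gives $\ex[V_M]\leq\ex[\Delta_M^2]=O(1)$ uniformly in $M$. So by \eqref{eq_single} and dominated convergence,
\[
\ex\left|\frac1m\sum_{M=1}^mV_M-\eta(d)^2\right|\leq\int_0^1\ex\bigl|V_{M_n(t)}-\kappa(t)\bigr|\dd t\longrightarrow0.
\]

As $\kappa$ is continuous and non-negative, $\eta(d)^2>0$ will follow from $\kappa(1)>0$. For $t=1$ we have $D_1=D_2$, so $\kappa(1)=\operatorname{Var}(D_1)$. If both trees in \eqref{eq_D} are single vertices, then $D_1=\log(4/3)$. If one is a single vertex and the other a single edge, then $D_1\in\{\log(6/5),\log(3/2)\}$. Both events have positive probability, and thus $\operatorname{Var}(D_1)>0$. \qed

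\section{Proof of Theorem~\ref{thm_main}}\label{sec_main}

The assertions about $\rho_{d,t}$ and $\eta(d)$ are Corollary~\ref{cor_fixed} and Proposition~\ref{prop_variance}. For the limit law, let $F(\Psi)=\log\max\{Z(\Psi),1\}\in[0,n]$. For each $M$,
\[
F(\PHI)=F(\PHI_{M,1})-\Delta_M-R_M,\qquad\text{where}\quad R_M=F(\PHI_{M,1})\cdot\mathbf 1\{a_M\text{ is fatal for }\PHI_{M,1}\}.
\]
Proposition~\ref{prop_cost} gives $\ex[R_M]=O(1/n)$. Since $F(\PHI_{M,1})$ does not involve $a_M$, its conditional expectations given $\fF_M$ and given $\fF_{M-1}$ agree. Therefore
\[
\ex[F(\PHI)\mid\fF_M]-\ex[F(\PHI)\mid\fF_{M-1}]=-X_M-\ex[R_M\mid\fF_M]+\ex[R_M\mid\fF_{M-1}].
\]
Summing over $M$ yields
\begin{equation}\label{eq_approx}
\ex\left|F(\PHI)-\ex[F(\PHI)]+\sum_{M=1}^mX_M\right|\leq2\sum_{M=1}^m\ex[R_M]=O(1).
\end{equation}

By Proposition~\ref{prop_cost}, $\ex[X_M^4]\leq16\,\ex[\Delta_M^4]=O(1)$, so $\sum_M\ex[(X_M/\sqrt m)^4]=O(1/m)$. In view of Proposition~\ref{prop_variance}, Theorem~\ref{thm_martingale} applies to the differences $-X_M/\sqrt m$. With \eqref{eq_approx} it shows that
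\[
\frac{F(\PHI)-\ex[F(\PHI)]}{\sqrt m}\longrightarrow\mathcal N(0,\eta(d)^2)\qquad\text{in distribution.}
\]
Finally, \eqref{eq_unsat} implies that $F(\PHI)=\log Z(\PHI)$ w.h.p., and that
\[
\ex[\log Z(\PHI)\mid Z(\PHI)>0]-\ex[F(\PHI)]=\pr[Z(\PHI)=0]\cdot\ex[\log Z(\PHI)\mid Z(\PHI)>0]=O(1).
\]
This completes the proof. \qed

\end{document}
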